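# How Much Can a Better Metric Improve an Influence-Function Audit?

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence-function audit searches for proxies of a sensitive attribute by reweighting the minority group along the steepest descent of a discrimination metric. We determine how much it can gain from a better metric. We allow every metric that does not increase when a fair population is mixed in, and work with exact distributions on a finite space, linear parity constraints and vanishing step size.

We first show that a fair distribution is the end point of the descent for some convex metric if and only if it is strictly closer than the minority distribution, in KL divergence, to every fair distribution. We then count *false leads*: non-proxies that score at least as high as every proxy. Consider monotone models on independent binary features that are uniform in the minority group. Suppose that mean outputs differ by $g$, and that the likelihood ratio on the features used by the model is at most $1+\delta$. For fixed $\delta$ and $g\to0$, the best metric for output parity has

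$$(1+o(1))\,\frac{\delta^2}{2\pi g^2(1+k\delta)^2}$$

false leads in the worst case. Here $k=2$ for signed proxy scores, and $k=1$ for absolute scores and counterfactual marginals. The Distribution Alignment metric of Wang, Ustun and Calmon has $k=0$. The lower bounds hold even if the metric is designed with knowledge of the proxies.

## 1. Introduction

A model that never sees a sensitive attribute can still treat two groups differently, because the groups differ in the features that it does see. An auditor then wants to know which features are responsible. Suppose that a credit model relies heavily on income and lightly on postal code, and that the groups differ only in postal code. Postal code is then the proxy, although shifting incomes may be the cheaper way to close the gap.

In *Auditing Discrimination with Influence Functions*, Wang, Ustun and Calmon (henceforth WUC) look for proxies by differentiating a discrimination metric with respect to the minority distribution. They score each feature by its effect on the resulting influence function. They also follow the descent to a *counterfactual distribution* and report how far each feature has moved. Their analysis treats five metrics and invites the use of others.

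In this paper, we optimize over the metric. Our one substantive requirement is that pooling a population with a fair one should not increase its measured discrimination. We make three contributions.

1. For linear parity constraints on a finite space, we find the exact set of counterfactual distributions that continuous-time descent can reach under convex metrics (Proposition 2). All other metrics that meet our requirement stay in its closure.

2. For output parity and monotone models on independent binary features, uniform in the minority group, we find the optimal worst-case number of false leads as the gap tends to zero, including its leading constant (Proposition 4). With a single proxy, no such metric improves on Distribution Alignment by a factor of 9 for signed scores, or by a factor of 4 for absolute scores and counterfactual marginals.

3. We show that the single-proxy lower bound for signed scores also covers metrics based on error rates, and their combinations, even for a perfectly calibrated logistic regression (Proposition 5).

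### Related Work

The closest work is WUC and its extension to model repair (Wang et al., 2019). Both derive influence functions and estimation bounds for specified metrics. Neither bounds the rank of a proxy. Our notion of a proxy, a feature that is both influential and associated with the group, follows their motivation and Datta et al. (2017).

Mirror descent is known to select a Bregman projection when the loss depends only on the constrained linear statistics (Gunasekar et al., 2018). Müller et al. (2024) prove a related result for Fisher–Rao flows of linear programs. The necessary condition in Proposition 2 is the standard Lyapunov argument for such flows (Alvarez et al., 2004), and resembles dominance under a proper scoring rule (Predd et al., 2009). Our contribution there is the converse. In Euclidean geometry, Durand-Cartagena and Lemenant (2019) study the related question of which curves are gradient flows of convex functions.

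Other impossibility results concern complete and linear attribution methods (Bilodeau et al., 2024) or rankings of collinear features (Caraker et al., 2026). Our bounds concern a fixed model with independent features. The constant $1/(2\pi)$ comes from the familiar extremality of majority for degree-one Fourier weight (see e.g., Khot et al., 2007).

## 2. Framework

Let $\mathcal X$ be finite, and let $P_0$ and $P_1$ be the input distributions of the minority and majority groups. The model is $h:\mathcal X\to[0,1]$, and $\eta(x)$ is the probability of a positive outcome in the minority group. We write $\mathbb E_0,\mathbb E_1$ for expectations under $P_0,P_1$, and $D$ for KL divergence. A distribution is *positive* if it has full support.

### 2.1 Fair Distributions

Each rate in Table 1 has the form $\mathbb E_Q[a]/\mathbb E_Q[b]$ when the minority inputs follow $Q$. It equals the majority's rate $\tau$ when $T=\tau b-a$ has mean zero. We therefore describe a criterion by a function $T:\mathcal X\to\mathbb R^K$ and its *fair set*

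$$\mathcal F=\{R:\mathbb E_R[T]=0\}. \tag{1}$$

Throughout, $P_0$ is positive, $P_0\notin\mathcal F$, and $\mathcal F$ contains a positive distribution.

| Rate | $a$ | $b$ |
|---|---|---|
| Output rate | $h$ | $1$ |
| Calibration error (CAL) | $\lvert\eta-h\rvert$ | $1$ |
| False discovery rate (FDR) | $h(1-\eta)$ | $h$ |
| False negative rate (FNR) | $(1-h)\eta$ | $\eta$ |
| False positive rate (FPR) | $h(1-\eta)$ | $1-\eta$ |

Table 1: The rates compared in WUC.

### 2.2 Admissible Metrics

A *metric* is a continuous function $\mathsf M$ of a positive distribution. Its definition may depend on the model and on both groups in any way.

**Definition 1.** A metric is *admissible* if

$$\mathsf M((1-t)Q+tR)\le \mathsf M(Q)\quad\text{for all positive }Q,\ R\in\mathcal F,\ t\in[0,1). \tag{2}$$

A *convex metric* is one that extends to a continuous, nonnegative, convex function on the simplex with zero set $\mathcal F$.

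Convex metrics are admissible. So are the absolute rate gaps $|\mathbb E_QT|/\mathbb E_Qb$, since mixing multiplies the numerator by $1-t$ and the denominator by at least $1-t$. A nonnegative combination of admissible metrics is admissible for the intersection of their fair sets.

The Distribution Alignment metric of WUC is

$$\mathsf{DA}_\lambda(Q)=D\big(\mathrm{Ber}(\mathbb E_Qh)\,\|\,\mathrm{Ber}(\mathbb E_1h)\big)+\lambda D(Q\|P_1).$$

Its first term is a convex metric for output parity. Its second term need not satisfy (2), so our ranking bounds allow it separately.

### 2.3 Correction Paths

Where $\mathsf M$ is differentiable, its influence function $\psi_Q(x)$ is its derivative at $Q$ toward the point mass $\mathbf 1_x$. Thus $\mathbb E_Q\psi_Q=0$, and the derivative toward $R$ is $\mathbb E_R\psi_Q$. We write $\psi=\psi_{P_0}$, and assume differentiability at $P_0$ whenever $\psi$ is used.

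**Definition 2.** A *correction path* is a $C^1$ curve $(Q_t)_{0\le t<t_*}$ of positive distributions, at which $\mathsf M$ is differentiable, such that

$$Q_0=P_0,\qquad \dot Q_t(x)=-\psi_{Q_t}(x)\,Q_t(x). \tag{3}$$

Here $0<t_*\le\infty$. The path *ends at* $Q$ if $Q_t\to Q$ as $t\uparrow t_*$.

This is Algorithm 1 of WUC with exact distributions and vanishing step size.

## 3. Characterizing the Possible Audits

### 3.1 Influence Functions

Admissibility restricts the first step of the descent. All proofs are in Appendix A.

**Proposition 1.** *The influence function of an admissible metric has the form*

$$\psi=\alpha\cdot T-s,\qquad \alpha\in\mathbb R^K,\quad s\ge0,\quad \mathbb E_0s=\alpha\cdot\mathbb E_0T. \tag{4}$$

For output parity with gap $g=\mathbb E_1h-\mathbb E_0h>0$, this says that $-\psi=\alpha h+s$ up to a constant. Any information about which features differ between the groups must be carried by $s$, whose $L_1$ norm is only $\alpha g$.

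### 3.2 Counterfactual Distributions

Define

$$\mathcal D=\{Q\in\mathcal F: D(R\|Q)\le D(R\|P_0)\text{ for all }R\in\mathcal F\},$$

and let $\mathcal D^\circ$ be the subset on which all these inequalities are strict.

**Proposition 2.** *Let $Q\in\mathcal F$.*

1. *If a correction path of an admissible metric ends at $Q$, then $Q\in\mathcal D$.*
2. *A correction path of some convex metric ends at $Q$ if and only if $Q\in\mathcal D^\circ$. The metric can be taken to be*

$$\mathsf M_{b,p}(Q')=\frac{\|\mathbb E_{Q'}T\|_2^{\,p+1}}{(\mathbb E_{Q'}b)^p} \tag{5}$$

*for some function $b>0$ and odd integer $p\ge1$.*

Let $Q^*$ minimize $D(\cdot\|P_0)$ over $\mathcal F$, and put $B=D(Q^*\|P_0)$. The next result shows that $B$ controls the freedom left to the metric.

**Proposition 3.** *A distribution $Q\in\mathcal F$ lies in $\mathcal D$ if and only if $Q\ge P_0e^{-\alpha\cdot T}$ pointwise for some $\alpha$. Every such tilted measure has mass at least $e^{-B}$. Moreover,*

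$$e^{-B}Q^*+(1-e^{-B})R\in\mathcal D\quad\text{for every }R\in\mathcal F,$$

*and $\mathcal D$ is the closure of $\mathcal D^\circ$.*

## 4. Ranking Proxies

We now turn to a setting in which the proxies are unambiguous.

**Definition 3.** An *instance* has $\mathcal X=\{-1,1\}^d$, a uniform $P_0$, a product distribution $P_1$ with means $m_j\in(-1,1)$, and a model $h$ that is monotone, in either direction, in each coordinate. Feature $j$ is a *proxy* if $h$ depends on $x_j$ and $m_j\ne0$. Let $J$ be the set of proxies. The class $\mathcal I(g,\delta)$ consists of the instances, in any dimension, with

$$\mathbb E_1h-\mathbb E_0h=g>0,\qquad \prod_{j\in J}(1+|m_j|)\le1+\delta.$$

The product is the maximum likelihood ratio of the majority to the minority on the features that $h$ uses. Logistic regressions and linear classifiers satisfy the monotonicity condition. Unless stated otherwise, the criterion is output parity: $T=\tau-h$ with $\tau=\mathbb E_1h$.

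For a function $f$, write

$$\partial_jf(x)=\tfrac12\big(f(x^{j\to1})-f(x^{j\to-1})\big),\qquad \hat f(j)=\mathbb E_0[X_jf]=\mathbb E_0[\partial_jf].$$

**Definition 4.** The *signed score* of feature $j$ is $|\mathbb E_0\partial_j\psi|$. Its *absolute score* is $\mathbb E_0|\partial_j\psi|$. Its *shift* is $|\mathbb E_QX_j|$, where $Q$ is the counterfactual distribution. For each of these scores, a *false lead* is a non-proxy that scores at least as high as every proxy.

Up to a factor of two, these are the magnitudes of the two proxy scores suggested after Definition 5 of WUC, and of the changes shown in their Table 2.

We consider metrics $\mathsf M+\lambda D(\cdot\|P_1)$ with $\mathsf M$ admissible and $\lambda\ge0$. For $\lambda=0$, the counterfactual distribution is an end point in $\mathcal F$ of a correction path, and metrics without one are omitted when we score shifts. For $\lambda>0$, it is the unique minimizer of the metric, which is $P_1$ by (2) and continuity.

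### 4.1 The Optimal Number of False Leads

For a class of metrics and a choice of score, let

$$L(g,\delta)=\sup_{\mathcal I(g,\delta)}\ \min_{\text{metrics}}\ \#\{\text{false leads}\}.$$

The metric, including $\lambda$, is chosen after the instance.

**Proposition 4.** *Fix $\delta>0$. As $g\to0$,*

$$L(g,\delta)=(1+o(1))\,\frac{\delta^2}{2\pi g^2(1+k\delta)^2}, \tag{6}$$

*where $k$ is given in Table 2. The upper bounds are attained by convex metrics with $\lambda=0$. For $\delta<1$, the lower bounds are attained by logistic regressions with a single proxy.*

| Class of metrics | Signed score | Absolute score | Shift |
|---|---|---|---|
| $\mathsf{DA}_\lambda$, $\lambda\ge0$ | 0 | 0 | 0 |
| $\mathsf M+\lambda D(\cdot\Vert P_1)$, $\mathsf M$ admissible, $\lambda\ge0$ | 2 | 1 | 1 |

Table 2: The value of $k$ in (6).

The best metric thus improves on Distribution Alignment by the asymptotic factor $(1+k\delta)^2$. With a single proxy we may take $\delta<1$, so this factor is below 9 or 4. With many proxies it can be large, but the number of false leads remains of order $g^{-2}$.

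### 4.2 Error Rates and Compound Metrics

Imposing more criteria shrinks $\mathcal F$ and so admits more metrics. For signed scores, this does not help on the hard instances.

**Proposition 5.** *Fix $\delta\in(0,1)$, and let outcomes follow $\mathrm{Ber}(h(X))$ in both groups. The lower bound in (6) for signed scores, with $k=2$, still holds when $\mathsf M$ ranges over all metrics admissible for simultaneous parity of the five rates in Table 1.*

This class contains every nonnegative combination of the metrics in WUC, with rate gaps taken in absolute value.

## 5. A Worked Example

The obstruction already appears with two features and a gap of ten percentage points. Let

$$h(x)=\tfrac12+\tfrac18x_1+\tfrac38x_2,\qquad (m_1,m_2)=(0.8,\,0).$$

Then $g=0.1$, and feature 1 is the only proxy. Take any admissible metric for output parity.

In (4) we have $\mathbb E_0|\partial_js|\le\mathbb E_0s=0.1\alpha$. Under either proxy score, feature 1 therefore gets at most $0.225\alpha$ and feature 2 at least $0.275\alpha$.

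By Propositions 2 and 3, the counterfactual distribution is $P_0e^{-\alpha T}+\nu$, for a possibly different $\alpha$ and a measure $\nu\ge0$. The first term has mass

$$Z(\alpha)=e^{-\alpha/10}\cosh(\alpha/8)\cosh(3\alpha/8).$$

Since $Z$ is convex, $Z'(0)=-1/10$ and $Z(2)>1$, we have $0<\alpha<2$, and $\nu$ has mass at most $\alpha/10$. The first term shifts feature 2 more than feature 1 by $e^{-\alpha/10}\sinh(\alpha/4)>\alpha/5$, which $\nu$ cannot offset. Thus feature 2 is a false lead under all three scores.

## 6. Discussion

On the instances of Definition 3, the product $|\hat h(j)m_j|$ is positive exactly on the proxies. This score, in the spirit of Oaxaca (1973), has no false leads. Our lower bounds therefore measure the cost of reading proxies off the descent of a discrimination metric. An admissible metric must accept every route to parity, including routes that change features on which the groups agree.

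The metrics that attain the second row of Table 2 are built with knowledge of a proxy. They establish sharpness and are not proposed as auditing tools. We have not determined the optimal ranking guarantees for dependent features or finite step sizes.

## Appendix A. Proofs

We use two standard facts. First, linear programming duality gives, for every $f:\mathcal X\to\mathbb R$,

$$\min_{R\in\mathcal F}\mathbb E_Rf=\max_{\alpha\in\mathbb R^K}\min_{x}\,[f(x)+\alpha\cdot T(x)]. \tag{7}$$

Second, the information projection of $P_0$ onto a linear family containing a positive distribution is an exponential tilt by the constraint functions (Csiszár, 1975). In our notation,

$$Q^*=P_0\,e^{B-\alpha^*\cdot T}\quad\text{for some }\alpha^*. \tag{8}$$

Here $B>0$ because $P_0\notin\mathcal F$.

### A.1 Proof of Proposition 1

Differentiating (2) at $t=0$ gives $\mathbb E_R\psi_Q\le0$ for all $R\in\mathcal F$. By (7) with $f=-\psi$, there is an $\alpha$ such that $s=\alpha\cdot T-\psi\ge0$. The formula for $\mathbb E_0s$ follows from $\mathbb E_0\psi=0$. □

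### A.2 Proof of Proposition 2

**Necessity.** For $R\in\mathcal F$, equation (3) gives

$$\frac{d}{dt}D(R\|Q_t)=\mathbb E_R\psi_{Q_t}\le0.$$

Lower semicontinuity of $D$ yields $Q\in\mathcal D$. For a convex metric,

$$\mathbb E_R\psi_{Q_t}\le\mathsf M(R)-\mathsf M(Q_t)=-\mathsf M(Q_t). \tag{9}$$

The right side is negative near $t=0$, so $Q\in\mathcal D^\circ$.

**Sufficiency.** Let $Q\in\mathcal D^\circ$. It is positive, since $D(R\|Q)<\infty$ for a positive $R$. By compactness, $\mathbb E_R\log(Q/P_0)$ has a positive minimum over $\mathcal F$. Hence (7) gives

$$\log(Q/P_0)=s-\alpha\cdot T,\qquad s>0.$$

Let $s_-$ and $s_+$ be the minimum and maximum of $s$. Fix an odd $p\ge2s_+/s_-$. For $\kappa\in[0,s_-/2]$, put $b=s-\kappa>0$ and $\mathsf M=\mathsf M_{b,p}$. We will choose $\kappa$ so that the path ends at $Q$.

*Step 1: the path converges.* The metric is the perspective of $\|\cdot\|_2^{p+1}$ composed with a linear map, so it is convex. It is smooth on the simplex and has zero set $\mathcal F$. Writing $\bar T=\mathbb E_{Q'}T$ and $\bar b=\mathbb E_{Q'}b$, its influence function is

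$$\psi_{Q'}=\frac{(p+1)\|\bar T\|_2^{p-1}}{\bar b^{\,p}}\,\bar T\cdot T-\frac{p\,\mathsf M(Q')}{\bar b}\,b-\mathsf M(Q'). \tag{10}$$

This is smooth and bounded in $Q'$, so (3) has a unique positive solution for all $t\ge0$. By (9),

$$\int_t^\infty\mathsf M(Q_y)\,dy\le D(R\|Q_t)\qquad(R\in\mathcal F). \tag{11}$$

Thus $Q_t$ converges to some $Q^\kappa\in\mathcal F$ along a sequence of times tending to infinity. The function $D(Q^\kappa\|Q_t)$ is nonincreasing and tends to zero along that sequence, so $Q_t\to Q^\kappa$. The limit lies in $\mathcal D$ and is therefore positive.

*Step 2: the form of the limit.* Define

$$u(\kappa)=\int_0^\infty\mathsf M(Q_t)\,dt,\qquad c(\kappa)=\int_0^\infty\frac{p\,\mathsf M(Q_t)}{\mathbb E_{Q_t}b}\,dt.$$

Both are finite and positive. Integrate (10) along the path. Since the span of the components of $T$ is closed, there is an $\alpha'$ with

$$\log(Q^\kappa/P_0)=c(\kappa)\,s+\big(u(\kappa)-\kappa c(\kappa)\big)-\alpha'\cdot T. \tag{12}$$

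*Step 3: $u$ and $c$ are continuous.* Fix $\kappa_0$ and $\varepsilon>0$. Choose $t$ such that the path with parameter $\kappa_0$ has $D(Q^{\kappa_0}\|Q_t)<\varepsilon$. Solutions depend continuously on $\kappa$ over $[0,t]$, so the same inequality holds for nearby $\kappa$. By (11), the parts of $u$ and $c$ after time $t$ are then at most $\varepsilon$ and $2p\varepsilon/s_-$. The parts before time $t$ are continuous in $\kappa$.

*Step 4: choosing $\kappa$.* The function $u-\kappa c$ is positive at $\kappa=0$. It is nonpositive at $\kappa=s_-/2$, because $c\ge pu/s_+\ge2u/s_-$. Choose $\kappa$ at which it vanishes. Since $Q$ and $Q^\kappa$ are both fair, (12) gives

$$D(Q\|Q^\kappa)=(1-c)\,\mathbb E_Qs,\qquad D(Q^\kappa\|Q)=(c-1)\,\mathbb E_{Q^\kappa}s.$$

Both divergences are nonnegative and $s>0$. Hence $c=1$ and $Q^\kappa=Q$. □

### A.3 Proof of Proposition 3

Both conditions in the first claim force $Q$ to be positive. The claim then follows from (7) with $f=\log(Q/P_0)$. By Jensen's inequality,

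$$\mathbb E_0e^{-\alpha\cdot T}=\mathbb E_{Q^*}\big[e^{-\alpha\cdot T}P_0/Q^*\big]\ge e^{-B}. \tag{13}$$

By (8), the stated mixture is at least $P_0e^{-\alpha^*\cdot T}$, so it lies in $\mathcal D$.

Finally, $\mathcal D$ is closed by lower semicontinuity. Equation (8) gives $D(R\|Q^*)=D(R\|P_0)-B$ for $R\in\mathcal F$. By convexity of $D(R\|\cdot)$, we have $(1-t)Q+tQ^*\in\mathcal D^\circ$ for all $Q\in\mathcal D$ and $t\in(0,1]$. □

### A.4 Lemmas for Proposition 4

After changing the signs of coordinates, assume that $h$ is nondecreasing. Then $\partial_jh\ge0$. Constants in $O(\cdot)$ may depend on $\delta$, but not on the instance.

**Lemma 1.** *For $\xi>0$, at most $1+1/(2\pi\xi^2)$ features satisfy $\hat h(j)\ge\xi$.*

*Proof.* Suppose that there are $N\ge1$ such features, and let $\Sigma_N$ be their sum. For a sum of $2l$ uniform signs,

$$\mathbb E|\Sigma_{2l}|=2l\binom{2l}{l}4^{-l}\le2\sqrt{l/\pi}.$$

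Since $\mathbb E|\Sigma_N|$ is nondecreasing in $N$ and $0\le h\le1$,

$$N\xi\le\mathbb E_0[h\Sigma_N]\le\tfrac12\mathbb E|\Sigma_N|\le\sqrt{(N+1)/(2\pi)}.$$

Thus $N-1\le N^2/(N+1)\le1/(2\pi\xi^2)$. □

**Lemma 2.** *If $f$ is nondecreasing and depends only on features used by $h$, then*

$$\mathbb E_1f-\mathbb E_0f\le\delta\max_{j\in J}\hat f(j).$$

*Proof.* Number the proxies $1,\dots,r$, and change their means from $0$ to $m_i$ one at a time. Before step $i$, the density with respect to $P_0$ is at most $\prod_{l<i}(1+|m_l|)$. Since $\partial_if\ge0$, this step increases the mean of $f$ by at most

$$|m_i|\prod_{l<i}(1+|m_l|)\,\hat f(i).$$

The coefficients sum to $\prod_i(1+|m_i|)-1\le\delta$. □

Define

$$Z(\alpha)=\mathbb E_0e^{-\alpha T},\qquad V=\mathbb E_0T^2,\qquad v=\frac1{8\pi e(1+\delta)^2}.$$

Then $Z$ is strictly convex, with $Z(0)=1$, $Z'(0)=-g$ and $Z''(0)=V$. Since $|T|\le1$, on $[0,1]$ we have $V/e\le Z''\le eV$ and $|Z'''|\le e$. For $\alpha\ge0$, the mean value theorem and $\partial_jh\ge0$ give

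$$\alpha e^{-\alpha}\hat h(j)\le\mathbb E_0[X_je^{-\alpha T}]\le\alpha e^{\alpha}\hat h(j). \tag{14}$$

**Lemma 3.** *Suppose that $V\ge v$ and $g<v/(2e)$. Then $\{\alpha:Z(\alpha)\le1\}=[0,\alpha_1]$ with $0<\alpha_1\le2eg/v$. If $Q=P_0e^{-\alpha T}+\nu$ is a fair distribution and $\nu\ge0$, then $0<\alpha\le\alpha_1$, and $\nu$ has mass*

$$|\nu|=\tfrac12\alpha g\,(1+O(g)).$$

*Proof.* On $[0,1]$ we have $Z(\alpha)\ge1-\alpha g+v\alpha^2/(2e)$. Together with convexity, this proves the first claim.

Next, $|\nu|=1-Z(\alpha)$, so $\alpha\in[0,\alpha_1]$. The case $\alpha=0$ would give $Q=P_0\notin\mathcal F$. Convexity gives $|\nu|\le\alpha g=O(g^2)$, and fairness gives

$$Z'(\alpha)=\sum_x\nu(x)T(x)=O(g^2).$$

Since $Z'(\alpha)=-g+\alpha V+O(\alpha^2)$, we obtain $\alpha V=g+O(g^2)$. Therefore

$$|\nu|=\alpha g-\tfrac12\alpha^2V+O(\alpha^3)=\alpha\big(g/2+O(g^2)\big).\qquad\square$$

We also record the behavior of $\mathsf{DA}_0$. Its influence function at $Q$ is

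$$-(\operatorname{logit}\tau-\operatorname{logit}\mathbb E_Qh)(h-\mathbb E_Qh).$$

Both proxy scores are therefore proportional to $\hat h(j)$. Its path is $Q_t\propto P_0e^{a_th}$, where $\dot a_t=\operatorname{logit}\tau-\operatorname{logit}\mathbb E_{Q_t}h$. The right side is strictly decreasing in $a_t$ and vanishes at $\alpha^*$, so the path ends at $Q^*$. Since $Z(\alpha^*)=e^{-B}<1$, we have $\alpha^*>0$.

### A.5 Proof of Proposition 4: Upper Bounds

By Lemma 2, some proxy, say feature 1, has $\hat h(1)\ge g/\delta$. By Lemma 1, it suffices to find a metric under which every false lead satisfies

$$\hat h(j)\ge(1/\delta+k-O(g))\,g. \tag{15}$$

We do this except in one case, where we count false leads directly. A sufficiently small perturbation of the scores creates no new false lead, because every other non-proxy lies strictly below some proxy. Let $z=(1,-1,\dots,-1)$.

**Proxy scores.** For $\mathsf{DA}_0$, condition (15) with $k=0$ is immediate.

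For the second row of Table 2, take $b^*\ge0$ with $\mathbb E_0b^*=1$, and put $b=(1-1/p)b^*+1/p$. By (10), the influence function of $\mathsf M_{b,p}$ is a nonzero multiple of $h+\frac p{p+1}gb$, plus a constant. Letting $p\to\infty$ through odd integers, it suffices to consider the scores of $h+gb^*$.

- For signed scores, take $b^*=2^d\mathbf 1_z$. Feature 1 scores $\hat h(1)+g$, and each other feature scores $|\hat h(j)-g|$. A false lead has $\hat h(j)\ge\hat h(1)+2g$.
- For absolute scores, take $b^*=1+x_1$. Feature 1 scores $\hat h(1)+g$, and each other feature scores $\hat h(j)$. A false lead has $\hat h(j)\ge\hat h(1)+g$.

**Shifts when $V<v$.** Use $\mathsf{DA}_0$, and assume $g\le ev$. At $\alpha=g/(ev)$, Taylor's theorem gives $Z(\alpha)\le1-g^2/(2ev)$. Hence $B\ge g^2/(2ev)$ by (13).

The density $f=Q^*/P_0=e^{B-\alpha^*T}$ satisfies the hypotheses of Lemma 2, and $\hat f(j)=\mathbb E_{Q^*}X_j$. Jensen's inequality gives $\mathbb E_1f\ge e^B\ge1+B$. Some proxy therefore has shift at least $B/\delta$.

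On the other hand, subadditivity of entropy and Pinsker's inequality give $\sum_j(\mathbb E_{Q^*}X_j)^2\le2B$. The number of false leads is thus at most

$$\frac{2\delta^2}B\le\frac{4ev\delta^2}{g^2}=\frac{\delta^2}{2\pi g^2(1+\delta)^2}.$$

This suffices for both rows of Table 2.

**Shifts when $V\ge v$.** Lemma 3 gives $\alpha^*=O(g)$. By (14), a false lead of $\mathsf{DA}_0$ has $\hat h(j)\ge e^{-2\alpha^*}\hat h(1)$, which gives (15) with $k=0$.

For $k=1$, consider the distributions

$$Q=P_0e^{-\alpha T}+(1-Z(\alpha))\mathbf 1_z,\qquad 0\le\alpha\le\alpha_1.$$

The mean $\mathbb E_QT$ equals $g>0$ at $\alpha=0$, and $-Z'(\alpha_1)<0$ at $\alpha=\alpha_1$. Choose $\alpha$ at which it vanishes. Then $Q\in\mathcal D$ by Proposition 3.

Put $|\nu|=1-Z(\alpha)$. By (14),

$$\mathbb E_QX_1\ge\alpha e^{-\alpha}g/\delta+|\nu|,\qquad -|\nu|\le\mathbb E_QX_j\le\alpha e^\alpha\hat h(j)-|\nu|\quad(j\ne1).$$

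A false lead must satisfy $e^\alpha\hat h(j)\ge e^{-\alpha}g/\delta+2|\nu|/\alpha$. By Lemma 3, this gives (15) with $k=1$. By Propositions 2 and 3, convex metrics have end points arbitrarily close to $Q$. □

### A.6 Proof of Proposition 4: Lower Bounds

**The instance.** Fix $\varepsilon\in(0,1/2)$ and set

$$\xi=(1/\delta+k+2\varepsilon)g,\qquad n=\left\lfloor\frac{(1-\varepsilon)^2}{2\pi\xi^2}\right\rfloor.$$

Let $r$ be the least integer with $2^r>1+\delta$. Put

$$m=(1+\delta)^{1/r}-1,\qquad\theta=\operatorname{artanh}m,\qquad C=1+(1/\delta+2)/\varepsilon.$$

There are three blocks of features:

- $J$ has $r$ features with majority mean $m$.
- $U$ has $n$ features with majority mean $0$.
- $W$ has $n$ features with majority mean $\tanh(C\theta)$. The model ignores them.

Let $A(x)=1$ if $x_j=1$ for all $j\in J$, and $A(x)=-1$ otherwise. With $\sigma$ the logistic function, define

$$h(x)=\sigma\big(wA(x)+\beta G_n(x)\big),\qquad G_n(x)=n^{-1/2}\sum_{j\in U}x_j.$$

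If $\delta<1$, then $r=1$ and this is a logistic regression.

For a standard Gaussian $G$, we have $\mathbb E[G\sigma(\beta G)]\to1/\sqrt{2\pi}$ as $\beta\to\infty$. Fix $\beta>0$ so that this expectation exceeds $(1-\varepsilon)/\sqrt{2\pi}$.

To choose $w$, let

$$\Delta(w)=\mathbb E_0[\sigma(\beta G_n+w)-\sigma(\beta G_n-w)].$$

The gap is $\delta2^{-r}\Delta(w)$, and $\hat h(j)=2^{-r}\Delta(w)$ for $j\in J$. By Chebyshev's inequality, $|G_n|\le2$ with probability at least $3/4$. Thus $\Delta(w)\ge\frac32w\,\sigma'(1+2\beta)$ for $0\le w\le1$. For small $g$ we can therefore choose $w>0$ so that the gap equals $g$, with $w\to0$ as $g\to0$. The instance lies in $\mathcal I(g,\delta)$.

For $j\in U$, symmetry gives $\sqrt n\,\hat h(j)=\mathbb E_0[G_nh]$. This tends to $\mathbb E[G\sigma(\beta G)]$ by the central limit theorem and the uniform integrability supplied by $\mathbb E_0G_n^2=1$. Hence, for small $g$,

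$$\hat h(j)=g/\delta\ \ (j\in J),\qquad \hat h(j)\ge\xi\ \ (j\in U),\qquad V\ge\sum_{j\in U}\hat h(j)^2\ge\frac1{8\pi}>v. \tag{16}$$

We show that every metric in the relevant class has at least $n-1/(\varepsilon^2g)$ false leads. Letting $g\to0$ and then $\varepsilon\to0$ proves the lower bound.

**Proxy scores.** Put $\theta_j=\operatorname{artanh}m_j$. Up to a constant, the influence function of $D(\cdot\|P_1)$ at $P_0$ is $-\sum_j\theta_jx_j$. By Proposition 1, the influence function of the full metric satisfies

$$-\psi=\alpha h+s+\lambda\sum_j\theta_jx_j+\text{const},\qquad \alpha\ge0,\quad s\ge0,\quad\mathbb E_0s=\alpha g. \tag{17}$$

Since $s\ge0$, we have $|\hat s(j)|\le\mathbb E_0|\partial_js|\le\alpha g$. Under either score, every proxy therefore gets at most $\alpha g(1/\delta+1)+\lambda\theta$, and every feature in $W$ gets at least $C\lambda\theta-\alpha g$.

If $\lambda\theta\ge\varepsilon\alpha g$, then $(C-1)\lambda\theta\ge\alpha g(1/\delta+2)$, and all features in $W$ are false leads.

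Otherwise $\alpha>0$, and every proxy scores at most $\alpha g(1/\delta+1+\varepsilon)$. There are three cases.

1. *Distribution Alignment, $k=0$.* Here $s$ can be taken constant. Proxies score at most $\alpha g(1/\delta+\varepsilon)$, and features in $U$ score at least $\alpha\xi$. All features in $U$ are false leads.

2. *Signed scores, $k=2$.* Each feature in $U$ scores at least $\alpha(\xi-g)=\alpha g(1/\delta+1+2\varepsilon)$, so it is a false lead.

3. *Absolute scores, $k=1$.* Let $f=\min\{h+s/\alpha,1\}$. Truncation does not increase differences, so
$$\mathbb E_0|\partial_j\psi|\ge\alpha\,\mathbb E_0|\partial_jf|\ge\alpha\hat f(j)\qquad(j\in U).$$
Also $0\le f-h\le\min\{1,s/\alpha\}$, which gives $\mathbb E_0(f-h)^2\le g$. By Bessel's inequality, at most $1/(\varepsilon^2g)$ features have $|\hat f(j)-\hat h(j)|>\varepsilon g$. Every other feature in $U$ scores at least $\alpha(\xi-\varepsilon g)=\alpha g(1/\delta+1+\varepsilon)$, so it is a false lead.

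**Shifts.** If $\lambda>0$, the counterfactual distribution is $P_1$. All features in $W$ are false leads, since $\tanh(C\theta)>m$.

For $\mathsf{DA}_0$, Lemma 3 and (16) give $\alpha^*=O(g)$. For small $g$ we have $\xi\ge e^{2\alpha^*}g/\delta$, so (14) shows that all features in $U$ are false leads.

For a general admissible metric with $\lambda=0$, Propositions 2 and 3 give $Q=P_0e^{-\alpha T}+\nu$ with $\nu\ge0$. For $j\in U$ and $i\in J$, equation (14) and Lemma 3 yield

$$|\mathbb E_QX_j|-|\mathbb E_QX_i|\ge\alpha e^{-\alpha}\xi-\alpha e^\alpha g/\delta-2|\nu|=\alpha g\,(2\varepsilon+O(g)).$$

This is positive for small $g$, so all features in $U$ are false leads. □

### A.7 Proof of Proposition 5

Use the instance of Section A.6 with $k=2$. Since $\delta<1$, there is one proxy, say feature 1, and $h(-x)=1-h(x)$. The outcome model is shared, so $P_1$ is fair for all five rates. The constraint for CAL is identically zero and can be dropped.

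For FDR, FNR and FPR, the numerator is $a=h(1-h)$. It is an even function of $x$, so $\hat a(j)=0$ for every $j$. The denominator is $h$ or $1-h$, and the majority's rate is positive. After multiplying by nonzero constants, every component of $T$ thus satisfies

$$\hat T_i(j)=-\hat h(j)\quad\text{for all }j.$$

Each $T_i$ depends only on features used by $h$. Hence $0=\mathbb E_1T_i=\mathbb E_0T_i+\delta\hat T_i(1)$, which gives $\mathbb E_0T_i=g$.

Apply Proposition 1, and let $\alpha$ be the sum of the multipliers. The influence function of the full metric satisfies

$$-\hat\psi(j)=\alpha\hat h(j)+\hat s(j)+\lambda\theta_j,\qquad s\ge0,\quad\mathbb E_0s=\alpha g.$$

These are the only consequences of (17) used in the argument for signed scores, so that argument applies unchanged. □

## References

F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 2004.

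B. Bilodeau, N. Jaques, P. W. Koh, and B. Kim. Impossibility theorems for feature attribution. *Proceedings of the National Academy of Sciences*, 2024.

D. Caraker, B. Arnold, and D. Rhoads. The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492, 2026.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

A. Datta, M. Fredrikson, G. Ko, P. Mardziel, and S. Sen. Proxy non-discrimination in data-driven systems. arXiv:1707.08120, 2017.

E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proceedings of the American Mathematical Society*, 2019.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. In *International Conference on Machine Learning*, 2018.

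S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

J. Müller, S. Çaycı, and G. Montúfar. Fisher–Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.

R. Oaxaca. Male-female wage differentials in urban labor markets. *International Economic Review*, 1973.

J. B. Predd, R. Seiringer, E. H. Lieb, D. N. Osherson, H. V. Poor, and S. R. Kulkarni. Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory*, 2009.

H. Wang, B. Ustun, and F. P. Calmon. Auditing discrimination with influence functions. Manuscript. Cited as WUC.

H. Wang, B. Ustun, and F. P. Calmon. Repairing without retraining: Avoiding disparate impact with counterfactual distributions. In *International Conference on Machine Learning*, 2019.
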